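# Distance-optimality is polynomial and time-optimality is NP-hard for a boundary controlled heat equation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The one-dimensional heat equation is steered into an $L^2$-ball by one Neumann boundary control with values in $[0,1]$. The initial and desired states are cosine polynomials, and all numbers are given in binary. The minimal distance at a given time is shown to be computable in polynomial time. In contrast, deciding with a prescribed margin whether the ball can be reached by a deadline is weakly NP-complete, even for data for which time-optimal and distance-optimal controls are equivalent. For suitable data of degree $O(n)$, the minimal distance crosses the radius of the ball at least $2^n$ times.

## 1. Introduction

We study the computational cost of the time-optimal control problem

$$
\text{Minimize } T\quad\text{subject to}\quad
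\left\{
\begin{aligned}
&\partial_t y=\pi^{-2}\partial_{xx}y &&\text{in }(0,T)\times(0,1),\\
&-\pi^{-2}\partial_xy(t,0)=u(t),\quad \partial_xy(t,1)=0 &&\text{in }(0,T),\\
&0\le u(t)\le 1 &&\text{a.e. in }(0,T),\\
&y(0)=y_0,\quad \|y(T)-y_d\|_{L^2(0,1)}\le\delta_0 .
\end{aligned}
\right.\tag{$P$}
$$

The factor $\pi^{-2}$ makes the eigenvalues integers. The control system is fixed throughout, and only $y_0$, $y_d$ and $\delta_0$ vary. We write $T^*$ for the optimal time and $T(\delta)$ for the optimal time with radius $\delta_0+\delta$. The value function of the *minimal distance problem* is

$$
\delta(T)=d(T)-\delta_0,\qquad d(T)=\min_{0\le u\le1}\|y[u](T)-y_d\|_{L^2(0,1)} .
$$

Thus $T^*$ is the first root of $\delta(\cdot)$.

For a class of parabolic systems containing $(P)$, Bonifacius and Kunisch [4] proved that time-optimal and distance-optimal controls are equivalent if $T(\cdot)$ is left-continuous. On this basis they solve $(P)$ by a Newton method for $\delta(\cdot)$, with a convex problem in each step. The remaining nonconvexity concerns one scalar variable. This raises the question whether the two problems are also equivalent in computational cost: *can the minimal time always be found by solving polynomially many minimal distance problems?*

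Unless $\mathrm P=\mathrm{NP}$, no polynomial time procedure achieves this. Let $y_0$ and $y_d$ be cosine polynomials with rational coefficients. We show that $\delta(T)$ can be computed in time polynomial in the length of the data and the number of required digits; see Theorem 3.1. However, it is NP-hard to approximate $T^*$ within any constant factor. Comparing $T^*$ with a deadline remains NP-hard if $\delta'<0$ on all of $(0,T^*]$. In that case the equivalence and the qualified optimality conditions of [4] both hold. Moreover, deciding left-continuity of $T(\cdot)$ is coNP-hard, which limits the verifiable criteria asked for in [4, Section 8]. These statements form Theorem 4.1. The construction also yields an unconditional result: the number of roots of $\delta(\cdot)$ can grow exponentially with the degree of the data; see Theorem 4.2.

The hardness is of the weak type. Our instances have exponentially small margins, and a pseudo-polynomial algorithm exists. Hence there is no conflict with the good numerical performance reported in [4]. The decision problem also becomes polynomial if the target ball is weakly invariant; see Corollary 3.2.

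Let us relate this to earlier work. Iterations for the first root of the distance to a reachable set are classical for ordinary differential equations; see [5] for a recent account. Lower bounds are known when the system matrix is part of the input. Nonnegativity of an output of an uncontrolled linear system is NP-hard to decide [2], and certain reachability problems with bounded controls are at least as hard as the continuous Skolem problem [6]. In these results the difficulty is inherited from the free dynamics. That mechanism is absent from $(P)$. For $u=0$ and data of degree $N$, the function $\|y(T)-y_d\|^2-\delta_0^2$ is a polynomial in $\mathrm e^{-T}$ with at most $2N+1$ terms. Unless it vanishes identically, it has at most $2N$ positive roots, and these can be isolated in polynomial time. The complexity found here is created by optimizing the single bounded input.

Our proof borrows from parametric linear programming. Exponentially long solution paths go back to Murty [12]. We use Klee–Minty cubes, whose exponentially large planar shadows were found in [8], and the approximation of a quadratic by repeated folding, as in [3]. One concave direction makes quadratic programming NP-hard [13], and coupled exponential constructions were used to encode Partition in [7]. The new steps are a program whose value is nearly flat away from the solutions of the encoded instance, and the realization of such programs by the fixed system in $(P)$.

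Section 2 collects notation and an interpolation lemma. The minimal distance problem is treated in Section 3 and the time-optimal problem in Section 4. Section 5 lists open problems.

## 2. Notation and preliminaries

Let $(\cdot,\cdot)$ and $\|\cdot\|$ denote the inner product and norm of $L^2(0,1)$, and let $t_\pm=\max\{\pm t,0\}$. The Neumann operator $A=-\pi^{-2}\partial_{xx}$ has eigenfunctions $\phi_k=\cos(k\pi x)$ and eigenvalues $k^2$. For $|\xi|<1$ and $p=\sum_{k\ge0} p_k\phi_k$ we set

$$
v(\xi)=1+2\sum_{k\ge1}\xi^{k^2}\phi_k,\qquad \hat p(\xi)=\sum_{k\ge0}p_k\xi^{k^2}.
$$

Then $(p,v(\xi))=\hat p(\xi)$ for real $\xi$. Reading the control backwards in time, we have

$$
d(T)=\min_{0\le u\le1}\|\mathrm e^{-TA}y_0-y_d+S_Tu\|,\qquad S_Tu=\int_0^Tu(s)\,v(\mathrm e^{-s})\,\mathrm ds .
$$

Comparison of $\sum_{k\in\mathbb Z}\mathrm e^{-2k^2\operatorname{Re}s}$ with an integral gives

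$$
\|v(\mathrm e^{-s})\|\le 1+\tfrac32(\operatorname{Re}s)^{-1/4}\quad\text{for }\operatorname{Re}s>0,\tag{2.1}
$$

and consequently

$$
|d(T)-d(T')|\le(1+\|Ay_0\|)\,|T-T'|+2|T-T'|^{3/4}.\tag{2.2}
$$

Since the control is purely time-dependent, $d$ is continuously differentiable at all $T>0$ with $d(T)>0$; see [4, Theorem 5.4 and Proposition 5.7].

A *cosine polynomial* of degree $N$ is a sum $\sum_{k\le N}p_k\phi_k$, given by the full list of its rational coefficients. Numbers are encoded in binary unless stated otherwise. *Computable* always means computable in time polynomial in the length of the input. We consider the following decision problem, in which the margin $\varepsilon$ removes all questions of exact comparison.

> **Reach.** Given are cosine polynomials $y_0,y_d$ and positive rationals $\delta_0,T_1,\varepsilon$. It is promised that $\min_{[0,T_1]}\delta\le-\varepsilon$ or $\min_{[0,T_1]}\delta\ge\varepsilon$. Decide whether the first alternative holds.

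In each proof, $K$ denotes a generic bound of the form $2^{\mathrm{poly}}$, where $\mathrm{poly}$ is a universal polynomial in the input length of the statement being proved. *It never depends on the variable $\theta$ or on the small parameters $\kappa$ and $h$ introduced within that proof.* Hence a requirement such as $K\kappa\le1$ is met by a computable $\kappa$. By Cramer's rule, solutions of nonsingular rational linear systems of polynomial length have polynomial length. A positive rational of polynomial length is at least $1/K$.

**Lemma 2.1.** *Let $\mathcal K$ be a set of $j$ nonnegative integers and $\mathcal M=\operatorname{span}\{\xi^{k^2}:k\in\mathcal K\}$.*

1. *Hermite interpolation at $j$ positive points, counted with multiplicity, is uniquely solvable in $\mathcal M$.*
2. *For positive $t_1,\dots,t_{j-1}$, not necessarily distinct, $\mathcal M$ contains a function $\Sigma(\xi)\prod_i(\xi-t_i)$, where $\Sigma\neq0$ is a polynomial with nonnegative coefficients. All $j$ coefficients of this function are nonzero.*

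*For rational data these functions are computable, with $\max\mathcal K$ counted in unary.*

*Proof.* By Descartes' rule of signs, a nonzero polynomial with at most $j$ terms has at most $j-1$ positive zeros. This gives (1) and the last claim in (2).

The determinant $\det(t_i^{k^2})_{0\le i<j,\,k\in\mathcal K}$ is the Vandermonde determinant times a Schur polynomial, and the latter has nonnegative coefficients [11, Sections I.3 and I.5]. Setting $t_0=\xi$ proves (2) for distinct points. The general case follows by continuity. By (1) the function is unique up to a factor, so it can be found by linear algebra. ∎

## 3. Complexity of the minimal distance problem

We first show that the inner problem is tractable.

**Theorem 3.1.** *Given cosine polynomials $y_0,y_d$ and rationals $T\ge0$, $\varepsilon>0$, a rational number within $\varepsilon$ of $d(T)$ is computable.*

*Proof.* We may assume $T>0$. Set $z=\mathrm e^{-TA}y_0-y_d$.

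*Step 1: Reduction to moments.* Let $t_j=2^{-j}T$. The intervals $[2t_j,4t_j]$, $2\le j\le J$, cover $[2t_J,T]$. By (2.1), the function

$$
t\mapsto t_j\,v\big(\mathrm e^{-(3+t)t_j}\big)=\sum_{i\ge0}t^i\psi_{ji}
$$

is holomorphic and bounded by $K$ on $|t|\le2$. Thus $\|\psi_{ji}\|\le K2^{-i}$. Dropping the interval $(0,2t_J)$ and all terms with $i>J$ changes $S_Tu$ by at most $K(2^{-3J/4}+J2^{-J})$. Hence, for polynomially bounded $J$, the value $d(T)$ is within $\varepsilon/3$ of the minimum of

$$
\Big\|z+\sum_{j=2}^J\sum_{i=0}^Jm_{ji}\psi_{ji}\Big\|\quad\text{over}\quad m_{ji}=\int_{-1}^1t^iu_j(t)\,\mathrm dt,\quad 0\le u_j\le1 .
$$

These moment vectors $m$ form a compact convex set, and $|m_{ji}|\le2$.

*Step 2: Euclidean coordinates.* Let $\mathsf G$ be the Gram matrix of $z$ and the $\psi_{ji}$. Its entries involving $z$ are finite exponential sums. The others are rational multiples of derivatives of $\vartheta(s)=\sum_{k\in\mathbb Z}\mathrm e^{-k^2s}$, of order at most $2J$, at the points $3t_j+3t_{j'}$. They are computable to any given accuracy, using this series for $s\ge1$ and Jacobi's identity $\vartheta(s)=\sqrt{\pi/s}\,\vartheta(\pi^2/s)$ for $s<1$.

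Add a small multiple of the identity to a symmetric rational approximation of $\mathsf G$, so that it becomes positive definite. An exact $LDL^\top$ factorization and approximate square roots then give a rational matrix $\mathsf L$ with $\mathsf L^\top\mathsf L$ as close to $\mathsf G$ as required. Up to a further error $\varepsilon/3$, we may therefore replace $z$ and $\psi_{ji}$ by the corresponding columns $\mathsf L_0$ and $\mathsf L_{ji}$.

*Step 3: Duality.* By the minimax theorem, the resulting minimum equals

$$
\max_{|p|\le1}\Big\{p^\top\mathsf L_0-\sum_j\int_{-1}^1\Big(\sum_it^i\,p^\top\mathsf L_{ji}\Big)_-\mathrm dt\Big\}.
$$

The objective is concave and $K$-Lipschitz. It is computable to any given accuracy by isolating the real roots of rational polynomials [1, Chapter 10]. The maximum of such a function over the unit ball is computable within $\varepsilon/3$ by the ellipsoid method [9, Theorem 4.3.13]. ∎

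Recall that the target ball is *weakly invariant* if every state in it can be kept there by an admissible control. This holds, for example, if $y_d=0$.

**Corollary 3.2.** *The promise problem Reach belongs to NP. It can be solved in time polynomial in the input length, $T_1$, $\|Ay_0\|$ and $1/\varepsilon$. For weakly invariant target balls it can be solved in polynomial time.*

*Proof.* By (2.2), a positive instance has a rational $T\le T_1$ of polynomial length with $\delta(T)\le-\varepsilon/2$. Theorem 3.1 verifies this certificate. The second claim follows from (2.2) by evaluating $\delta$ on a grid. Under weak invariance, positive instances satisfy $\delta(T_1)\le0$, so one evaluation with accuracy $\varepsilon/3$ suffices. ∎

## 4. Complexity of the time-optimal control problem

An instance of Partition consists of nonnegative integers $b_1,\dots,b_n$. It is *solvable* if $\sum_j\pm b_j=0$ for some choice of signs. Deciding solvability is NP-complete [10]. The following are our main results.

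**Theorem 4.1.** *Consider $(P)$ for cosine polynomials $y_0,y_d$ and rational $\delta_0>0$ such that $0<T^*<\infty$.*

1. *From an instance of Partition and a unary integer $M\ge2$ one can compute data with $T^*<2$ if the instance is solvable, and $M<T^*\le2M$ otherwise. Thus it is NP-hard to approximate $T^*$ within any constant factor.*
2. *Reach is NP-hard, even when restricted to data with $T^*,T_1<2$ and $\delta'<0$ on $(0,T^*]$.*
3. *It is coNP-hard to decide whether $T(\cdot)$ is left-continuous.*

In case (2), $T(\cdot)$ is the inverse of $\delta|_{[0,T^*]}$ and is therefore continuous. Since $\delta'(T^*)\ne0$, the optimality conditions are qualified [4, Proposition 6.2].

**Theorem 4.2.** *For every $n$ there are cosine polynomials $y_0,y_d$ of degree $O(n)$ and a radius $\delta_0>0$ such that $\delta(\cdot)$ changes sign at least $2^n$ times in $(1,2)$.*

Both theorems are proved in Section 4.4. We prepare this by encoding Partition in a linear program with a parameter $\theta$. Its variables then become the masses of short control pulses, and $\theta$ becomes the terminal time.

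### 4.1. A parametric linear program

A *chain program* consists of rational data defining a function

$$
F(\theta)=2\theta^2+\ell(\theta)+V(\theta),\qquad V(\theta)=\min\{c_\theta^\top w: Cw=\beta,\ w\ge0\},
$$

where $\ell$ is affine and $c_\theta=c^0+\theta c^1$. The matrix $C$ has rows $i=0,\dots,m-1$ and columns $\nu=1,\dots,r$, with $r\ge3$. We require the following.

* **(C1)** The columns are distinct. For each $\nu$ there are $\sigma_\nu=\pm1$ and $0\le l_\nu\le m-2$ such that $C_{i\nu}=\sigma_\nu^i$ for $i\in\{l_\nu,l_\nu+1\}$, and $C_{i\nu}=0$ otherwise.
* **(C2)** $C$ has rank $m$, and a strictly positive solution $w^\circ$ of $Cw=\beta$ is part of the data.

By (C1), the even rows of $C$ sum to $(1,\dots,1)$. In particular, the feasible set is bounded.

Given an instance of Partition, put $b_0=1+\sum_{j=1}^nb_j$ and

$$
a_j=2^{n-j+2}b_0,\qquad \tilde a_j=a_j+4b_j\qquad(1\le j\le n).
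$$

Both sequences satisfy

$$
a_j\ge4+\sum_{j<i\le n}a_i .\tag{4.1}
$$

Let $E,\tilde E\subset4\mathbb Z$ be the sets of all signed sums $\sum_{j\le n}\pm a_j$ and $\sum_{j\le n}\pm\tilde a_j$, and let $Z=E\cap\tilde E$. Differences of elements of $E$ are multiples of $8b_0$, whereas $|\sum_{j\ge1}\pm4b_j|<4b_0$. Hence

$$
Z\ne\emptyset\quad\Longleftrightarrow\quad\text{the instance is solvable.}\tag{4.2}
$$

Set $R=2+\sum_{j\le n}\tilde a_j$ and $R_1=1+2R+\sum_{j\le n}a_j$, so that $E\cup\tilde E\subset[2-R,R-2]$. We aim at the profile

$$
G(\theta)=2(|\theta|-R_1)_+^2-2\sum_{t\in Z}|\theta-t|\,(1-|\theta-t|)_+ .
$$

On $[-R_1,R_1]$ it vanishes except for two dips of depth $1/2$ next to each point of $Z$.

**Proposition 4.3.** *Given an instance of Partition and a rational $\eta\in(0,1)$, one can compute a chain program with $r=O(n+\log(R/\eta))$ and $|F-G|\le\eta$ on $\mathbb R$.*

*Proof.* Let $L\ge1$ be minimal with $2\cdot4^{-L}R^2\le\eta$, and let $\bar n=n+L+3$. Extend both $a$ and $\tilde a$ by the entries

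$$
a_{n+1}=0,\quad a_{n+2}=1+R,\quad a_{n+2+j}=2^{-j}R\ \ (1\le j\le L),\quad a_{\bar n}=2^{-L}R .
$$

*Step 1: One chain.* Consider the polytope

$$
\mathcal P=\{(x_0,\dots,x_{\bar n}):\ x_{\bar n}=0,\ \ |x_{j-1}|\le a_j+x_j\text{ for }1\le j\le\bar n\}
$$

and, for $\alpha\in\{0,1\}$, the affine function

$$
J_\alpha(x)=\sum_{j=1}^{\bar n}(a_j^2+2a_jx_j)-2\alpha\,(a_{n+2}+x_{n+2}-x_{n+1}).
$$

Put $f_0(t)=(1-t^2)_+$ and $f_1(t)=-(1-|t|)_+^2$. We claim that $x_0$ ranges over $[-R_1,R_1]$, that

$$
I_\alpha(s)=s^2+f_\alpha(\operatorname{dist}(s,E))
$$

is convex, and that

$$
0\le\min\{J_\alpha(x):x\in\mathcal P,\ x_0=s\}-I_\alpha(s)\le4^{-L}R^2 .\tag{4.3}
$$

Telescoping gives

$$
\sum_j(a_j^2+2a_jx_j)=x_0^2+\sum_j\big[(a_j+x_j)^2-x_{j-1}^2\big],
$$

and every bracket is nonnegative on $\mathcal P$. We minimize backwards in $j$.

The constraints with $j>n+2$ allow exactly $|x_{n+2}|\le R$. The choice $x_j=|x_{j-1}|-a_j$ for $n+2<j<\bar n$ makes these brackets zero and leaves a last bracket of at most $4^{-L}R^2$. This is the error in (4.3), and we omit it from now on.

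Write $\rho=a_{n+2}+x_{n+2}\in[1,1+2R]$. The brackets $n+1$ and $n+2$, together with the term containing $\alpha$, contribute

$$
\rho^2-x_n^2-2\alpha(\rho-x_{n+1}),\qquad\text{where }|x_n|\le x_{n+1}\le\rho .
$$

For $|x_n|\le1+2R$ the minimum is attained at $x_{n+1}=|x_n|$ and $\rho=\max\{1,|x_n|\}$. It equals $f_\alpha(x_n)$. Note that $t^2+f_\alpha(t)$ is convex for both values of $\alpha$.

Now let $E_j=\{\sum_{j<i\le n}\pm a_i\}$ and $f^{(j)}=f_\alpha(\operatorname{dist}(\cdot,E_j))$. Suppose that the levels above $j\le n$ contribute $f^{(j)}(x_j)$, and that $t^2+f^{(j)}(t)$ is convex. Then $(a_j+t)^2+f^{(j)}(t)$ is convex. By (4.1) it coincides with $(a_j+t)^2$ near $t=-a_j$, so it is nondecreasing for $t\ge-a_j$. The optimal choice is therefore $x_j=|x_{j-1}|-a_j$. Since $a_j\le R$, this choice is feasible exactly for $|x_{j-1}|\le1+2R+\sum_{j\le i\le n}a_i$. The contribution becomes

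$$
f^{(j)}(|x_{j-1}|-a_j)=f^{(j-1)}(x_{j-1}).
$$

Moreover, $t^2+f^{(j-1)}(t)$ is a convex nondecreasing function of $|t|$. The claim follows by induction. The same argument applies to $\tilde{\mathcal P},\tilde J_\alpha,\tilde I_\alpha$, defined with $\tilde a$, where the range of $\tilde x_0$ contains $[-R_1,R_1]$.

*Step 2: Coupling.* Define

$$
F_\alpha(\theta)=\min\big\{\theta^2-2\theta x_0+\tfrac12J_\alpha(x)+\tfrac12\tilde J_\alpha(\tilde x):\ x\in\mathcal P,\ \tilde x\in\tilde{\mathcal P},\ x_0+\tilde x_0=0\big\}.
$$

Since $\tilde I_\alpha$ is even, $F_\alpha$ is within $4^{-L}R^2$ of

$$
G_\alpha(\theta)=\min_{|s|\le R_1}\big\{(s-\theta)^2+\tfrac12f_\alpha(\operatorname{dist}(s,E))+\tfrac12f_\alpha(\operatorname{dist}(s,\tilde E))\big\}.
$$

The objective is convex in $s$, so it suffices to find a local minimizer. If $\operatorname{dist}(\theta,E\cup\tilde E)>1$, the projection of $\theta$ onto $[-R_1,R_1]$ is one, and $G_\alpha(\theta)=(|\theta|-R_1)_+^2$.

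Otherwise $t=|\theta-\bar\theta|\le1$ for a unique $\bar\theta\in E\cup\tilde E$. The table lists a minimizer, by its distance from $\bar\theta$ on the side of $\theta$, and the minimal value.

| Case | Minimizer, $\alpha=0$ | $G_0$ | Minimizer, $\alpha=1$ | $G_1$ |
|---|---|---|---|---|
| $\bar\theta\notin Z,\ t\le\frac12$ | $2t$ | $\frac12-t^2$ | $0$ | $t^2-\frac12$ |
| $\bar\theta\notin Z,\ t\ge\frac12$ | $1$ | $(1-t)^2$ | $2t-1$ | $-(1-t)^2$ |
| $\bar\theta\in Z$ | $1$ | $(1-t)^2$ | $0$ | $t^2-1$ |

Thus $G_0+G_1=G$, and $F=F_0+F_1$ satisfies $|F-G|\le\eta$.

*Step 3: Standard form.* Let $\Lambda=1+\sum_{j\le\bar n}\tilde a_j$, which exceeds all $|x_j|$ and $|\tilde x_j|$. Introduce

$$
w_j^\pm=\tfrac12(a_j+x_j\pm x_{j-1}),\qquad w_j^0=\Lambda-x_j\qquad(1\le j\le\bar n).
$$

With $w_{\bar n+1}^\pm=0$, the polytope $\mathcal P$ corresponds to the nonnegative solutions of

$$
(\mathrm A_j)\quad w_j^++w_j^-+w_j^0=a_j+\Lambda,\qquad(\mathrm B_j)\quad w_j^0+w_{j+1}^+-w_{j+1}^-=\Lambda .
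$$

For $\tilde{\mathcal P}$ we do the same, but substitute $\tilde w_{\bar n}^0=\Lambda$ and delete $(\tilde{\mathrm B}_{\bar n})$. The coupling condition is

$$
(\mathrm B_0)\quad w_1^+-w_1^-+\tilde w_1^+-\tilde w_1^-=0 .
$$

Order these $4\bar n$ equations as

$$
\tilde{\mathrm A}_{\bar n},\tilde{\mathrm B}_{\bar n-1},\dots,\tilde{\mathrm B}_1,\tilde{\mathrm A}_1,\ \mathrm B_0,\ \mathrm A_1,\mathrm B_1,\dots,\mathrm A_{\bar n},\mathrm B_{\bar n}.
$$

Then (C1) holds. The columns of $\tilde w_{\bar n}^\pm$ span the first two unit vectors, and any two consecutive rows are joined by a column. Hence the row rank is full. Taking $x_{n+1}=\tilde x_{n+1}=1$ and all other coordinates zero gives a strictly positive solution. Two copies of this system, one for each $\alpha$, form the required block diagonal chain program with $r=12\bar n-2$. ∎

### 4.2. Realization by impulses

The vector $v(\mathrm e^{-s})$ is the state produced by a unit impulse at time $s$ before the end. We now place impulses in a geometric cluster, so that their moments reproduce the matrix $C$.

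**Proposition 4.4.** *Given a chain program and a rational $\eta\in(0,1)$, one can compute distinct rationals $\xi_1,\dots,\xi_r\in[\frac38,\frac58]$, cosine polynomials $z_0,z_1\in\operatorname{span}\{\phi_1,\dots,\phi_r\}$, a rational $\omega>0$ and a rational polynomial $q$ of degree at most two with the following property. For*

$$
D(\theta)=\min_{w\ge0}\frac12\Big\|z_0+\theta z_1+\sum_\nu w_\nu v(\xi_\nu)\Big\|^2,\qquad\Phi=\frac{q+D}{\omega},
$$

*the function $\Phi(\theta)-2\theta^2$ is concave, and $|\Phi(\theta)-F(\theta)|\le\eta(1+\theta^2)$ on $\mathbb R$.*

*Proof. Step 1: The nodes.* We have $\|v(\xi)\|\le2$ for complex $|\xi|\le\frac34$. Hence $v(\frac12+t)=\sum_it^iv_i$ with $\|v_i\|\le2\cdot4^i$. For a small rational $\kappa\in(0,\frac14]$ set

$$
t_\nu=\sigma_\nu\kappa^{m-l_\nu},\qquad\xi_\nu=\tfrac12+t_\nu,\qquad\gamma_\nu=\kappa^{l_\nu(l_\nu+1)/2},\qquad\mu_i=\kappa^{mi-i(i-1)/2}.
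$$

The nodes are distinct by (C1). With $\mu=\mu_{m-1}$ we have $\mu_0>\dots>\mu_{m-1}$ and $\mu_m=\kappa\mu$. Comparing exponents gives

$$
\gamma_\nu t_\nu^i=\mu_i\tilde C_{i\nu},\qquad\tilde C_{i\nu}=\sigma_\nu^i\,\kappa^{(i-l_\nu)(i-l_\nu-1)/2}.
$$

Thus the matrix $\tilde C$ formed by the rows $i<m$ satisfies $|\tilde C_{i\nu}-C_{i\nu}|\le\kappa$, and $\gamma_\nu|t_\nu|^m\le\kappa\mu$. For $e_\nu=\gamma_\nu v(\xi_\nu)$ it follows that

$$
\Big\|e_\nu-\sum_{i<m}\mu_i\tilde C_{i\nu}v_i\Big\|\le K\kappa\mu .\tag{4.4}
$$

The $k$-th cosine coefficient of $v_i$ is rational and bounded by $2\cdot4^i(\frac34)^{k^2}$. By truncation we can compute a cosine polynomial $\zeta$ with

$$
\Big\|\zeta-\sum_{i<m}\mu_i\beta_iv_i\Big\|\le\kappa\mu .\tag{4.5}
$$

Set $\omega=\kappa\mu^2$ and

$$
Q(\theta)=\inf_{w\ge0}\Big\{\omega\,c_\theta^\top w+\frac12\Big\|\sum_\nu w_\nu e_\nu-\zeta\Big\|^2\Big\}.
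$$

This function is concave. We show that $|Q/\omega-V|\le K\kappa(1+\theta^2)$.

*Step 2: Upper bound.* Let $w^*$ be optimal for $V(\theta)$, and let $w'=(1-\alpha)w^*+\alpha w^\circ$ with $\alpha\in[0,1]$. Then $|\tilde Cw'-\beta|\le K\kappa$. For small $\kappa$, (C2) shows that $\tilde C$ has a right inverse of norm at most $K$. Hence $\tilde Cw=\beta$ has a solution with $|w-w'|\le K\kappa$, uniformly in $\alpha$. A suitable $\alpha\le K\kappa$ makes $w$ nonnegative. By (4.4) and (4.5),

$$
\Big\|\sum_\nu w_\nu e_\nu-\zeta\Big\|^2\le K\kappa^2\mu^2=K\kappa\omega .
$$

Therefore $Q/\omega\le V+K\kappa(1+|\theta|)$.

*Step 3: Lower bound.* The dual linear program has an optimal vertex $\lambda$. Thus

$$
C^\top\lambda\le c_\theta,\qquad\beta^\top\lambda=V(\theta),\qquad|\lambda|\le K(1+|\theta|).
$$

Subtract $\alpha(1+|\theta|)$, with $\alpha\in[0,1]$, from the even components of $\lambda$, and call the result $\lambda'$. This lowers every component of $C^\top\lambda$ by $\alpha(1+|\theta|)$. By Lemma 2.1 there is $p\in\operatorname{span}\{\phi_0,\dots,\phi_{m-1}\}$ with

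$$
(p,v_i)=\frac{\hat p^{(i)}(1/2)}{i!}=-\frac{\omega\lambda_i'}{\mu_i}\quad(i<m),\qquad\|p\|\le\frac{K\omega(1+|\theta|)}{\mu}.
$$

Here we used that the interpolation matrix does not depend on $\kappa$. Now (4.4) yields

$$
\omega(c_\theta)_\nu+(p,e_\nu)\ge\omega(\alpha-K\kappa)(1+|\theta|),
$$

which is nonnegative for a suitable $\alpha\le K\kappa$. Using $\frac12\|y\|^2\ge(p,y)-\frac12\|p\|^2$ and (4.5), we obtain

$$
Q(\theta)\ge-(p,\zeta)-\tfrac12\|p\|^2\ge\omega\big(V(\theta)-K\kappa(1+\theta^2)\big).
$$

*Step 4: Conclusion.* Fix $\kappa$ with $K\kappa\le\eta$. By Lemma 2.1, choose $z_0,z_1$ such that

$$
(z_0,e_\nu)=\omega c_\nu^0-(\zeta,e_\nu),\qquad(z_1,e_\nu)=\omega c_\nu^1\qquad(1\le\nu\le r).
$$

The $e_\nu$ generate the same cone as the $v(\xi_\nu)$. Expanding the square therefore gives

$$
D(\theta)=Q(\theta)+\tfrac12\|z_0+\theta z_1\|^2-\tfrac12\|\zeta\|^2 .
$$

We choose $q$ so that $\Phi=2\theta^2+\ell+Q/\omega$, and the assertion follows. ∎

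We record some properties of the projection onto this cone. Let $w$ be optimal for $D(\theta)$, and let $p_\theta=z_0+\theta z_1+\sum_\nu w_\nu v(\xi_\nu)$. Then $D$ is continuously differentiable and

$$
\hat p_\theta(\xi_\nu)\ge0,\qquad(p_\theta,z_0+\theta z_1)=\|p_\theta\|^2=2D(\theta),\qquad D'(\theta)=(p_\theta,z_1).\tag{4.6}
$$

Since $(v(\xi),1)=1$, we also have $\sum_\nu w_\nu\le\|z_0+\theta z_1\|$.

### 4.3. Realization by admissible controls

Next we choose a desired state that penalizes control away from the nodes, and an initial state that turns the terminal time into the parameter. For $h>0$ write

$$
\tau=\tfrac14+h\theta\in(0,1],\qquad T_\theta=-\log\tau .
$$

Note that $T_\theta$ decreases in $\theta$ and that $h|\theta|\le1$.

**Proposition 4.5.** *Given the output of Proposition 4.4, rationals $R\ge1$ and $\eta\in(0,1)$, and a unary integer $M\ge2$, one can compute cosine polynomials $y_0,y_d$ of degree at most $3r+1$ and positive rationals $d_0$ and $h\le1/(10R)$ such that $d>0$ and*

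$$
\Gamma(\theta)=\frac{\frac12d(T_\theta)^2-d_0}{\omega h^8}
$$

*has the following properties.*

1. *$|\Gamma-\Phi|\le\eta$ on $[-R,R]$.*
2. *$\Gamma(\theta)\ge\Phi(\theta)-\eta$ if $T_\theta\le M$, and $\Gamma(\theta)\le-1$ for some $\theta$ with $T_\theta\le2M$.*
3. *$\Gamma'(\theta)\ge\Phi'(\theta)-\eta$ if $\theta\ge-R$ and $T_\theta>0$.*

*Proof. Step 1: Auxiliary polynomials.* Apply Lemma 2.1(2) with every node doubled. This gives $W=\sum_{k=r+1}^{3r+1}W_k\phi_k$ with all $W_k\ne0$ and $\hat W\ge0$ on $[0,1]$. With $\varrho(\xi)=\min_\nu|\xi-\xi_\nu|$, the product form of $\hat W$ shows

$$
\varrho^2/K\le\hat W\le K\varrho^2\quad\text{on }[\tfrac18,1].\tag{4.7}
$$

Let $\tau_1=3^{-M}/2$. In $\operatorname{span}\{\tau^{k^2}:r+1\le k\le r+6\}$ choose $\Psi_1,\Psi_2$ such that $\Psi_i-(\tau-\frac14)^i$ vanishes to order six at $\frac14$. In the same space choose

$$
\Psi_4=(\tau-\tfrac14)^4\chi(\tau),\qquad\chi(\tau)=(\tau-\tau_1)\Sigma(\tau),
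$$

with $\Sigma$ as in Lemma 2.1(2). We scale it so that $|\chi|,|\chi'|\le\eta/(10R^4)$ on $[0,1]$. For $h\le1/(10R)$, the function $\Xi(\theta)=\theta^4\chi(\frac14+h\theta)$ satisfies

$$
\begin{gathered}
|\Xi|,|\Xi'|\le\eta/2\ \text{ on }[-R,R],\qquad\Xi'\ge\theta^3/K\ \text{ if }\theta\ge0,\\
\Xi\ge\theta^4/K\ \text{ if }\tau\ge2\tau_1,\qquad\Xi\le-\theta^4/K\ \text{ if }\tau=\tau_1/2 .
\end{gathered}\tag{4.8}
$$

Write $q=q_0+q_1\theta+q_2\theta^2$ and set

$$
\Psi=h^7q_1\Psi_1+h^6q_2\Psi_2+h^4\omega\Psi_4 .
$$

Then

$$
q_0+h^{-8}\Psi(\tau)=q(\theta)+\omega\Xi(\theta)+\mathcal E(\theta),\qquad|\mathcal E|\le Kh|\theta|^3,\quad|\mathcal E'|\le Kh\theta^2 .
$$

*Step 2: The data.* For a cosine polynomial $y$ write $y^\tau=\sum_ky_k\tau^{k^2}\phi_k=\mathrm e^{-T_\theta A}y$. Choose $y_1\in\operatorname{span}\{\phi_1,\dots,\phi_r\}$ with $\partial_\tau y_1^\tau=z_1$ at $\tau=\frac14$. Choose $y_2\in\operatorname{span}\{\phi_{r+1},\dots,\phi_{r+6}\}$ with $(W,y_2^\tau)=\Psi(\tau)$ for all $\tau$. Both are determined coefficientwise, and $\|y_2\|\le Kh^4$. Define

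$$
y_0=h^3y_1+y_2,\qquad y_d=y_0^\tau\big|_{\tau=1/4}-W-h^4z_0,\qquad d_0=\tfrac12\|W\|^2-h^8q_0 .
$$

Then $\mathrm e^{-T_\theta A}y_0-y_d=W+h^4\Delta(\theta)$, where

$$
\Delta(0)=z_0,\qquad\|\Delta'(\theta)-z_1\|\le Kh(1+|\theta|),\qquad(W,h^4\Delta(\theta))=\Psi(\tau).\tag{4.9}
$$

Expanding the squared distance gives $\frac12d(T_\theta)^2=\frac12\|W\|^2+\Psi(\tau)+h^8X(\theta)$, with

$$
X(\theta)=\min_{0\le u\le1}\Big\{h^{-8}(W,S_{T_\theta}u)+\tfrac12\|\Delta(\theta)+h^{-4}S_{T_\theta}u\|^2\Big\}.
$$

Both terms in braces are nonnegative, because $\hat W\ge0$. In particular, $d$ and $d_0$ are positive for small $h$. Hence $\Gamma$ and $X$ are continuously differentiable where $T_\theta>0$. Moreover,

$$
\omega(\Gamma-\Phi-\Xi)=X-D+\mathcal E .\tag{4.10}
$$

Let $u$ be optimal for $X(\theta)$, and set $P_\theta=\Delta(\theta)+h^{-4}S_{T_\theta}u$. Extended by zero, $u$ is admissible for $X(\theta-t)$ with $t>0$. Comparing values and letting $t\downarrow0$, we find

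$$
X'(\theta)\ge(P_\theta,\Delta'(\theta)).\tag{4.11}
$$

*Step 3: Large $|\theta|$.* Comparison with the zero control gives

$$
\tfrac12\|P_\theta\|^2\le X(\theta)\le\tfrac12\|\Delta(\theta)\|^2\le K(1+\theta^2).
$$

Thus (4.6) and (4.9)–(4.11) imply

$$
|\Phi|+|\Gamma-\Phi-\Xi|\le K(1+\theta^2),\qquad\Gamma'-\Phi'-\Xi'\ge-K(1+|\theta|).
$$

Note that $T_\theta\le M$ implies $\tau\ge2\tau_1$. By (4.8) there is $\Theta\in[R,K]$, independent of $h$, such that the lower bounds in (2) and (3) hold for $|\theta|>\Theta$.

At $\tau=\tau_1/2$ we have $T_\theta=M\log3+\log4\le2M$ and $|\theta|\ge1/(8h)$. There (4.8) gives $\Gamma\le-1$ for small $h$.

*Step 4: Bounded $|\theta|$.* Let $|\theta|\le\Theta$ and $h\Theta\le\frac1{10}$. Then $\tau\in[0.15,0.35]$, so $T_\theta\in(1,2)$. By (4.9), $\|\Delta(\theta)-z_0-\theta z_1\|\le Kh$. Let $w$ and $p=p_\theta$ be as in (4.6), and let $s_\nu=-\log\xi_\nu$.

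For small $h$ the intervals $[s_\nu,s_\nu+h^4w_\nu]$ are disjoint and contained in $[0.4,1]$. The indicator function $\tilde u$ of their union is admissible. Smoothness of $v$ and (4.7) give

$$
\Big\|h^{-4}S_{T_\theta}\tilde u-\sum_\nu w_\nu v(\xi_\nu)\Big\|\le Kh^4,\qquad(W,S_{T_\theta}\tilde u)\le Kh^{12}.
$$

Hence $X\le D+Kh$.

Conversely, the optimal control $u$ satisfies

$$
X=\tfrac12\|P_\theta-p\|^2+(p,\Delta)-\tfrac12\|p\|^2+h^{-8}\int_0^{T_\theta}u(s)\,(\hat W+h^4\hat p)(\mathrm e^{-s})\,\mathrm ds .
$$

The function

$$
\hat p(\xi)=\hat z_0(\xi)+\theta\hat z_1(\xi)+\sum_\nu w_\nu\Big(1+2\sum_{k\ge1}(\xi\xi_\nu)^{k^2}\Big)
$$

is $K$-Lipschitz on $[0,1]$ and nonnegative at the nodes. Therefore

$$
\hat W+h^4\hat p\ge\varrho^2/K-Kh^4\varrho\quad\text{on }[\tfrac18,1].
$$

The right-hand side is at least $-Kh^8$, and it is negative only on a set of measure at most $Kh^4$. So the integral is at least $-Kh^{12}$. By (4.6) we obtain

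$$
X\ge D+\tfrac12\|P_\theta-p\|^2-Kh .
$$

The two bounds give $|X-D|\le Kh$ and $\|P_\theta-p\|\le K\sqrt h$. Then (4.6), (4.9) and (4.11) yield $X'\ge D'-K\sqrt h$. By (4.10),

$$
|\Gamma-\Phi-\Xi|\le Kh,\qquad\Gamma'\ge\Phi'+\Xi'-K\sqrt h .
$$

We choose $h$ with $K\sqrt h\le\eta/2$. In view of (4.8), this proves the remaining assertions. ∎

### 4.4. Proofs of the main results

*Proof of Theorem 4.1. Step 1: The common construction.* Let $\ell$ be a rational affine function, to be chosen below, and set

$$
g=G+\ell,\qquad\eta=\frac1{100R_1^2},\qquad\eta_1=\Big(\frac\eta{13}\Big)^2 .
$$

Apply Proposition 4.3, add $\ell$ to the program, and apply Propositions 4.4 and 4.5. In all three we use the accuracy $\eta_1$. For parts (2) and (3) take $M=2$.

We have $|\Phi-g|\le2\eta_1(1+\theta^2)$. Concavity of $\Phi-2\theta^2$ gives, for $t=\sqrt{\eta_1}\,(1+|\theta|)$,

$$
\Phi'(\theta)\ge\frac{\Phi(\theta+t)-\Phi(\theta)}t-2t\ge\frac{g(\theta+t)-g(\theta)}t-12\sqrt{\eta_1}\,(1+|\theta|).
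$$

Consequently,

$$
|\Gamma-g|\le\eta\quad\text{on }[-R,R],\tag{4.12}
$$

$$
\Gamma(\theta)\ge g(\theta)-\eta(1+\theta^2)\quad\text{if }T_\theta\le M,\tag{4.13}
$$

$$
\Gamma'(\theta)\ge\operatorname*{ess\,inf}_{[\theta,\infty)}g'-\eta(1+|\theta|)\quad\text{if }\theta\ge-R,\ T_\theta>0 .\tag{4.14}
$$

Recall that $T_\theta\in(1,2)$ for $|\theta|\le R$. Choose a rational $\delta_0>0$ with $|\frac12\delta_0^2-d_0|\le\frac12\eta\omega h^8$. Since $d\le\|y_0\|+\|y_d\|$, there is a computable $\varepsilon>0$ such that

$$
\pm\Gamma(\theta)\ge\eta\quad\Longrightarrow\quad\pm\delta(T_\theta)\ge\varepsilon .\tag{4.15}
$$

For the analysis only, put $\theta_*=\max Z+\frac12$ if $Z\ne\emptyset$, and $\theta_*=-R$ otherwise.

*Step 2: Proof of (1).* Take $\ell=\frac14$. If $\operatorname{dist}(\theta,Z)\ge1$, then

$$
g(\theta)=\tfrac14+2(|\theta|-R_1)_+^2\ge\frac{1+\theta^2}{20R_1^2}\ge2\eta(1+\theta^2),
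$$

as one checks separately for $|\theta|\le2R_1$ and $|\theta|\ge2R_1$. By (4.13) and (4.15), we always have $\delta(0)\ge\varepsilon$.

If $Z=\emptyset$, then $\delta\ge\varepsilon$ on $[0,M]$, and Proposition 4.5(2) gives $T^*\le2M$. If $Z\ne\emptyset$, then $g(\theta_*)=-\frac14$, so $T^*<T_{\theta_*}<2$ by (4.12). Together with (4.2), this proves (1).

*Step 3: Monotonicity.* Suppose that $\ell'\ge1/(8R)$. On $[\theta_*,\infty)$ we have $G'\ge4(\theta-R_1)_+$ almost everywhere. Hence

$$
\operatorname*{ess\,inf}_{[\theta,\infty)}g'\ge\frac1{8R}+4(\theta-R_1)_+\ge\frac{1+|\theta|}{24R_1^2}\ge2\eta(1+|\theta|)\qquad(\theta\ge\theta_*).
$$

By (4.14), $\Gamma'\ge\eta$ for these $\theta$. In other words,

$$
\delta'<0\quad\text{on }(0,T_{\theta_*}].\tag{4.16}
$$

Both choices of $\ell$ below satisfy $g(R)\ge2\eta$. Since $R>\theta_*$, they give $\delta(0)>0$.

*Step 4: Proof of (2).* Take $\ell(\theta)=(\theta+R-\frac12)/(8R)$. Whether or not $Z$ is empty, $g(\theta_*)\le-1/(16R)\le-2\eta$. Thus $\delta(T_{\theta_*})\le-\varepsilon$ and $T^*<T_{\theta_*}<2$. By (4.16), $\delta'<0$ on $(0,T^*]$.

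The interval $[T_{\theta}|_{\theta=2-R},\,T_\theta|_{\theta=1-R}]$ has length at least $h$, so we can compute a rational deadline $T_1$ in it. If $Z\ne\emptyset$, then $\theta_*\ge2-R$, and the time $T_{\theta_*}$ meets the deadline. If $Z=\emptyset$, then $g(1-R)=1/(16R)\ge2\eta$, and (4.16) gives $\delta\ge\varepsilon$ up to the deadline. This reduces Partition to Reach.

*Step 5: Proof of (3).* Take $\ell(\theta)=\theta+R-\frac12$. Since $g(-R)=-\frac12$, we have $T^*<T_{-R}$. If $Z=\emptyset$, then $T(\cdot)$ is continuous by (4.16).

Otherwise let $\bar\theta=\max Z$. Then $g\ge1$ on $[\bar\theta,\theta_*]$, so $\delta>0$ on $[0,T_{\bar\theta}]$ by (4.12) and (4.16). Moreover, $g(\bar\theta+\frac14)=g(\bar\theta)-\frac18$ and $2\eta<\frac18$. Hence the minimum $\delta_1>0$ of $\delta$ on $[0,T_{\bar\theta}]$ is attained before $T_{\bar\theta}$. It follows that

$$
T(\delta_1)<T_{\bar\theta}\le T(\delta_2)\quad\text{for all }0\le\delta_2<\delta_1 .
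$$

Thus $T(\cdot)$ is left-continuous if and only if the instance is not solvable. ∎

*Proof of Theorem 4.2.* Use the same construction with $b_1=\dots=b_n=0$, $M=2$ and $\ell=\frac14$. Then $Z=E$ has $2^n$ elements and $R_1=O(2^n)$. Hence $r=O(n)$, and the data have degree $O(n)$. For each $t\in Z$ we have $g(t)=\frac14$ and $g(t+\frac12)=-\frac14$. By (4.12) and (4.15), $\delta$ changes sign in each of the corresponding $2^n$ disjoint subintervals of $(1,2)$. ∎

## 5. Open problems

Three questions are left unanswered by our construction.

(i) We used the bounds $0\le u\le1$, for which the control is switched off between the pulses. For symmetric bounds, the control between the pulses produces a drift of the mean temperature, which Proposition 4.5 does not cover. We do not know whether Theorem 4.1 holds in that case, or for distributed controls.

(ii) The positive radius is essential in Section 4.3, because the residual $W$ selects the positions of the pulses. The complexity of the problem with an exact target, $\delta_0=0$, remains open.

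(iii) Theorem 4.2 bounds the maximal number of roots of $\delta(\cdot)$ from below. We have no upper bound in terms of the degree, and we do not know whether the number of sign changes in a bounded interval is always finite for cosine polynomial data.

## References

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[2] P. Bell, J.-C. Delvenne, R. Jungers, and V. D. Blondel. The continuous Skolem–Pisot problem. *Theoret. Comput. Sci.*, 411:3625–3634, 2010.

[3] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.*, 26:193–205, 2001.

[4] L. Bonifacius and K. Kunisch. Time-optimality by distance-optimality for parabolic control systems. *ESAIM Math. Model. Numer. Anal.*, 54:79–103, 2020. Statement numbers refer to arXiv:1809.01965.

[5] M. E. Buzikov and A. M. Mayer. Numerical methods for solving minimum-time problem for linear systems. arXiv:2410.20963, 2024.

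[6] M. Dantam and A. Pouly. On the decidability of reachability in continuous time linear time-invariant systems. arXiv:2006.09132, 2020.

[7] Y. Disser and M. Skutella. The simplex algorithm is NP-mighty. *ACM Trans. Algorithms*, 15(1), 2019.

[8] B. Gärtner, C. Helbling, Y. Ota, and T. Takahashi. Large shadows from sparse inequalities. arXiv:1308.2495, 2013.

[9] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[10] R. M. Karp. Reducibility among combinatorial problems. In *Complexity of Computer Computations*, pages 85–103. Plenum, 1972.

[11] I. G. Macdonald. *Symmetric Functions and Hall Polynomials*. Oxford University Press, second edition, 1995.

[12] K. G. Murty. Computational complexity of parametric linear programming. *Math. Programming*, 19:213–219, 1980.

[13] P. M. Pardalos and S. A. Vavasis. Quadratic programming with one negative eigenvalue is NP-hard. *J. Global Optim.*, 1:15–22, 1991.
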